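# A Short Proof of the Wealth Bound for Adversarial Kelly Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona and Pál [2015] lower bound the wealth of a sigmoid betting strategy on adversarial outcomes whose range is announced before each bet. We prove their bound, for the same strategy and with the same constants, using two elementary inequalities and a telescoping sum. A single statement contains their four data dependent versions. The argument also gives their data independent bound, and it extends to Hilbert spaces.

## 1 Introduction

The main result of Orabona and Pál [2015] is a lower bound on the wealth of a gambler, given in several versions. Suppose that the outcomes satisfy $|g_t|\le G_t$, where $G_t$ is known before the bet. Let $\theta_t=\sum_{i\le t}g_i$ and $S_t=\sum_{i\le t}G_i|g_i|$. For $a\ge2$ and $0<\delta_1\le\delta_2\le\cdots$, their strategy turns an initial wealth $\epsilon$ into

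$$
L_T\ge\epsilon\exp\left(\frac{\theta_T^2}{a(S_T+\delta_T)}-\frac1a\sum_{t=1}^T\frac{G_t|g_t|}{S_{t-1}+G_t^2+\delta_t}\right).\tag{1}
$$

Their proof is the simplest earlier proof of (1) that we know. It combines the logarithm of the wealth and the potential in one auxiliary function, and uses the convexity of this function on each half-line to bound it by two chords. It then solves for the bet that equalizes the two endpoint values, and estimates their common value. The induction is repeated for each version.

We observe that the wealth and the potential can be treated separately, by comparing each of them with the same quadratic. For the wealth, the comparison is Bernoulli's inequality followed by $\cosh x\le e^{x^2/2}$. For the potential, it amounts to enlarging one denominator. The auxiliary function, its piecewise convexity, the chords and the equalization are no longer needed. The only estimate we retain is the one on $\cosh$, which is their Taylor bound in another form.

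**Related work.** For constant $G_t$, the strategy was published as COCOB by Orabona and Tommasi [2017]. Potentials normalized by a sum of absolute values appear in Orabona [2014] and Luo and Schapire [2015]. Orabona and Pál [2016] treat the data independent potential through logarithmic convexity and equalization.

Replacing the logarithm of the wealth by a quadratic is a known idea; see Koolen and van Erven [2015], Cutkosky and Orabona [2018], and Orabona [2019]. The usual inequality, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, restricts the bets and does not reach $a=2$ in (1). The quantity $m_t$ below is an estimate in the style of the forecaster of Vovk [2001] and Azoury and Warmuth [2001]. The first equality in (4) is a weighted form of the update for a residual sum of squares [Welford, 1962].

One could also integrate our inequality (3) over a Gaussian $m$, as in the method of mixtures [de la Peña et al., 2004]. This does not prove (1). It changes the strategy and, for $a=2$ and constant $\delta$, replaces the sum in (1) by the larger quantity $\log(1+S_T/\delta)$, which diverges as $\delta\to0$.

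## 2 Kelly Betting

A gambler starts with $L_0=\epsilon>0$. In round $t$, the gambler is told $G_t>0$ and bets $w_t=\beta_tL_{t-1}$. An adversary then reveals $g_t\in[-G_t,G_t]$, and the wealth becomes

$$
L_t=L_{t-1}+w_tg_t=L_{t-1}(1+\beta_tg_t).
$$

We write $\theta_t=\sum_{i=1}^tg_i$, with $\theta_0=0$.

## 3 Algorithm

Before round $t$, choose numbers $v_t>0$ and $c_t\ge G_t$. Define

$$
V_t=v_t+c_t|g_t|,\qquad D_t=v_t+c_tG_t,
$$

and require $v_t\ge V_{t-1}$ for $t\ge2$. Thus $D_t$ is known before the bet, and it is the largest value that $V_t$ can take. Bet the fraction

$$
\beta_t=\frac{\tanh(G_tm_t)}{G_t},\qquad m_t=\frac{\theta_{t-1}}{D_t}.\tag{2}
$$

Since $|\beta_tg_t|<1$, the wealth stays positive.

### 3.1 Data dependent bound

**Theorem 1.** *Let $v_t$ and $c_t$ be as above. For every $T\ge1$ and all outcomes with $|g_t|\le G_t$, strategy (2) satisfies*

$$
L_T\ge\epsilon\exp\left(\frac{\theta_T^2}{2V_T}-\sum_{t=1}^T\frac{G_t|g_t|}{2D_t}\right).
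$$

*Proof.* Fix a round $t$, omit its index, and write $\theta=\theta_{t-1}$. Let $\pm$ be the sign of $g$. Bernoulli's inequality says that $1+py\ge(1+y)^p$ for $p\in[0,1]$ and $y>-1$. Together with $\cosh x\le e^{x^2/2}$ and $G\le c$, it gives

$$
1+\beta g\ \ge\ (1\pm\tanh Gm)^{|g|/G}\ =\ \frac{e^{gm}}{(\cosh Gm)^{|g|/G}}\ \ge\ e^{gm-c|g|m^2/2}.\tag{3}
$$

Next, let $N=2g\theta-|g|\,(c\theta^2/v+v/c)$. By the AM–GM inequality, $N\le0$. Since $V\le D$,

$$
\frac{(\theta+g)^2}{V}-\frac{\theta^2}{v}\ =\ \frac{|g|}{c}+\frac NV\ \le\ \frac{|g|}{c}+\frac ND\ =\ 2gm-\frac Dv\,c|g|m^2+\frac{G|g|}{D}.\tag{4}
$$

To check the first equality, multiply by $V=v+c|g|$: both sides become $2g\theta+g^2-c|g|\theta^2/v$. The last equality uses $\theta=Dm$ and $D-v=cG$.

Because $D\ge v$, (3) and (4) give

$$
2\log(1+\beta_tg_t)\ \ge\ \frac{\theta_t^2}{V_t}-\frac{\theta_{t-1}^2}{v_t}-\frac{G_t|g_t|}{D_t}.
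$$

Sum over $t$, using $\theta_0=0$ and $v_t\ge V_{t-1}$. $\square$

### 3.2 Data dependent bound, the four versions

Each data dependent result of Orabona and Pál [2015] is Theorem 1 for one row of the table below. Here $a\ge2$, $\delta>0$, and the $\delta_t>0$ are nondecreasing, with $\delta_t$ chosen before round $t$. Their Section 3.3 is the case of constant $\delta_t$.

| Their section | $S_t$ | Scale | $2v_t$ | $2c_t$ | $2V_t$ | $2D_t$ |
|---|---|---|---|---|---|---|
| 3.2 | $\delta+\sum_{i\le t}\lvert g_i\rvert$ | $a_t=2\max_{i\le t}G_i$ | $a_tS_{t-1}$ | $a_t$ | $a_tS_t$ | $a_t(S_{t-1}+G_t)$ |
| 3.3, 3.4 | $\sum_{i\le t}G_i\lvert g_i\rvert$ | $a$ | $a(S_{t-1}+\delta_t)$ | $aG_t$ | $a(S_t+\delta_t)$ | $a(S_{t-1}+G_t^2+\delta_t)$ |
| 3.5 | $1+\sum_{i\le t}\lvert g_i\rvert/G_i$ | $a_t=2\max_{i\le t}G_i^2$ | $a_tS_{t-1}$ | $a_t/G_t$ | $a_tS_t$ | $a_t(S_{t-1}+1)$ |

In every row $c_t\ge G_t$, and $v_t\ge V_{t-1}$ because $a_t$ and $\delta_t$ are nondecreasing. The bets coincide with theirs because $2\,\mathrm{sigmoid}(2x)-1=\tanh x$.

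The middle row is (1). The last display of their Section 3.2 follows from the first row and $V_T\le D_T$. In the last row,

$$
\frac{G_t|g_t|}{D_t}\le\frac{S_t-S_{t-1}}{S_t}\le\log\frac{S_t}{S_{t-1}},
\qquad\text{so}\qquad
L_T\ge\frac{\epsilon}{\sqrt{S_T}}\exp\left(\frac{\theta_T^2}{a_TS_T}\right).
$$

This is their (64). As their derivation requires, we read $G_T$ there as $\max_{t\le T}G_t$, and the denominators in their definition of $S_t$ as $G_i$.

### 3.3 Data independent bound

**Corollary 1.** *Let $|g_t|\le1$ and $a\ge2$. The strategy $\beta_t=\tanh\big(2\theta_{t-1}/(at)\big)$ satisfies*

$$
L_T\ge\epsilon\exp\left(\frac{\theta_T^2}{aT}-\sum_{t=1}^T\frac1{at}\right).
$$

*The same bound holds for the linear strategy $\beta_t=2\theta_{t-1}/(at)$ if $a>2$ and $\log(1+x)\ge x-ax^2/4$ for all $|x|\le2/a$. This condition holds for every $a\ge3.44$.*

The linear strategy is the one in Section 3.1 of Orabona and Pál [2015]. The bound for $a=2$ is in Orabona and Pál [2016].

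*Proof.* Apply Theorem 1 with $G_t=1$, $2c_t=a$ and $2v_t=a(t-1)+\delta$. Then $2V_t\le2D_t=at+\delta=2v_{t+1}$. For fixed outcomes the wealth is continuous in $\delta\ge0$, so we can let $\delta\to0$.

The proof of Theorem 1 uses the bet only through $1+\beta g\ge e^{gm-c|g|m^2/2}$. For $\beta=m$, this follows from the stated condition, because $|gm|\le2/a$ and $g^2\le|g|$.

Finally, $(x-\log(1+x))/x^2=\int_0^1\frac{r\,dr}{1+rx}$ is decreasing in $x>-1$. At $x=-2/3.44$ it equals $0.856\ldots<3.44/4$, so the condition holds for $a\ge3.44$. $\square$

## 4 Upper Bounds on Betting Strategies

Orabona and Pál [2015, Theorem 2] complement their wealth bound with an upper bound, stated for $\alpha\ge1.641\ldots$. Their idea of averaging over fair coins proves it for every $\alpha>0$, with no numerical step. The same standard argument shows that the constant $2$ in Corollary 1 cannot be lowered without an exponential loss.

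**Theorem 2.** *Fix $T\ge1$, $\alpha>0$, and a deterministic betting strategy for outcomes in $\{-1,1\}$.*

1. *With positive probability, independent fair coins $g_1,\dots,g_T$ satisfy $\sum_tw_tg_t\le\epsilon\exp\big(\theta_T^2/(\alpha T)\big)-\epsilon$.*
2. *If $\alpha<2$ and $L_T\ge C\epsilon\exp\big(\theta_T^2/(\alpha T)\big)$ for all outcomes, then $C\le\rho^{-T}$, where $\rho>1$ depends only on $\alpha$.*

*Proof.* For fair coins, $\mathbb E\sum_tw_tg_t=0$. Hence $\sum_tw_tg_t\le0$ on some sequence, which proves the first claim.

For the second, we may assume $C>0$. Use $\mathbb EL_T=\epsilon$ and $\theta_T^2/(\alpha T)\ge\lambda\theta_T-\alpha T\lambda^2/4$ to get

$$
1\ge C\,\big(e^{-\alpha\lambda^2/4}\cosh\lambda\big)^T .
$$

Since $\alpha<2$, the base exceeds $1$ for small $\lambda>0$. $\square$

As in the original proof, it is the distribution of the outcomes that does not depend on the bets. For $\alpha>1/\log2$, no single sequence works against all strategies, since staking everything on that sequence earns $\epsilon2^T$.

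## 5 Applications

### 5.1 Betting in Hilbert spaces

Let the outcomes lie in a real Hilbert space, with $\|g_t\|\le G_t$ and $L_t=L_{t-1}(1+\langle\beta_t,g_t\rangle)$. Define $V_t$, $D_t$ and $m_t$ as in Section 3, with norms in place of absolute values. Bet

$$
\beta_t=\frac{\tanh(G_t\|m_t\|)}{G_t}\,\frac{m_t}{\|m_t\|},
$$

with $\beta_t=0$ when $m_t=0$.

**Corollary 2.** *Under the conditions of Section 3 on $v_t$ and $c_t$, this strategy satisfies*

$$
L_T\ge b\exp\left(\frac{\|\theta_T\|^2}{2V_T}\right),\qquad\text{where}\quad b=\epsilon\exp\left(-\sum_{t=1}^T\frac{G_t\|g_t\|}{2D_t}\right).
$$

*Proof.* If $m\ne0$, apply (3) to the scalars $\|m\|$ and $\langle g,m\rangle/\|m\|$. The second is at most $\|g\|$ in absolute value, so

$$
1+\langle\beta,g\rangle\ge e^{\langle g,m\rangle-c\|g\|\|m\|^2/2}.
$$

This also holds for $m=0$. The calculation (4) is unchanged, with $N\le0$ by Cauchy–Schwarz and AM–GM. Sum as before. $\square$

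### 5.2 Online convex optimization

Predict $w_t=\beta_tL_{t-1}$, and let $-g_t$ be a subgradient at $w_t$ of the convex loss $\ell_t$, with $\|g_t\|\le G_t$. We use the duality between reward and regret of McMahan and Orabona [2014]. The resulting bound has the form computed by Orabona and Pál [2015, Lemma 3], but the Lambert function is not needed.

**Corollary 3.** *In the setting of Corollary 2, for every $u$,*

$$
\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\epsilon-b+\|u\|\sqrt{V_T\log\left(1+\frac{V_T\|u\|^2}{b^2}\right)}.
$$

*Proof.* By convexity and Corollary 2, the left side is at most

$$
\epsilon+\langle\theta_T,u\rangle-L_T\le\epsilon+\max_{x\ge0}\left(x\|u\|-be^{x^2/(2V_T)}\right).
$$

At the maximizer, $r=x^2/V_T$ satisfies $V_T\|u\|^2/b^2=re^r\ge e^r-1$. This bounds $x$ by the square root in the statement, and the subtracted term is at least $b$. $\square$
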